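# Symmetric Matrix Rounding with Asymptotically Optimal Spectral Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rounding a symmetric matrix without disturbing its row sums is the last step in producing integer forecasts of two-way traffic. For a half-integer matrix with integer diagonal and row sums, it is known that this can be done while moving no diagonal element by more than one. We show that the rounding can also be chosen so that its error has spectral norm at most $(1+o(1))\sqrt d$. Here $d$ is the largest number of non-integers in a row, and the $o(1)$ term tends to zero as $d$ grows, whatever the order of the matrix. The constant is best possible. It follows that every graph of maximum degree $d$ has a signing of spectral norm at most $(2+o(1))\sqrt d$, which is the asymptotic form of a conjecture of Bilu and Linial. With a larger constant, we can either allow arbitrary real off-diagonal elements or make the fewest possible changes to the diagonal. The results are existence theorems.

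A table of forecasts often has to be converted to integers in a way that respects its totals. When the table describes two-way traffic, it also has to stay symmetric. The paper *Variations on Matrix Balancing for Telecommunication Demand Forecasting* [19] meets both requirements. It solves a network flow problem, averages the solution with its transpose, and rounds the resulting half-integer matrix. Its Theorem 6 says that the last step can keep the symmetry and the row sums, at the price of changing diagonal elements by at most one.

That theorem controls single elements and whole rows. It does not control other aggregates, such as the traffic between two groups of wirecenters, in which all the rounding errors may point the same way. The spectral norm of the error controls these aggregates simultaneously. If each row has at most $d$ non-integers, a rounding that satisfies the conclusions of [19] may have spectral error $d/2$.

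In this paper, we keep the hypotheses and conclusions of that theorem and reduce the spectral error to $(1+o(1))\sqrt d$, against a worst-case lower bound of $\sqrt{d-1}$. We first obtain the right order of magnitude by moving the fractional elements continuously while watching the diagonal of an inverse matrix. We then refine the method to obtain the right constant.

## 1 The Symmetric Rounding Problem

Call a real symmetric matrix $X$ *admissible* if its diagonal elements and its row sums are integers. A *rounding* of a matrix replaces each element by its floor or its ceiling. A *balanced rounding* of an admissible matrix $X$ is an integer matrix $Y$ such that:

1. $Y$ is symmetric;
2. $Y$ has the same row sums as $X$;
3. $y_{ij}$ is the floor or the ceiling of $x_{ij}$ for $i\ne j$; and
4. $|y_{ii}-x_{ii}|\le 1$ for all $i$.

In these terms, Theorem 6 of [19] says that every admissible half-integer matrix has a balanced rounding.

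We measure the error by the spectral norm $\|Y-X\|$. For any two sets $I$ and $J$ of indices,

$$\Big|\sum_{i\in I,\,j\in J}(y_{ij}-x_{ij})\Big|\le \|Y-X\|\sqrt{|I|\,|J|}.$$

Conditions 1–4 do not make this norm small. For even $d$, let $X$ have two zero diagonal blocks and two $d\times d$ off-diagonal blocks filled with $\frac12$. Divide one off-diagonal block into four equal squares, round two opposite squares up and the other two down, and reflect. The result is balanced, and its error has norm $d/2$.

The half-integer problem is conveniently stated for graphs, which are always simple here. For a vector $x$ indexed by edges, let $A(x)$ be the symmetric matrix with $x_e$ in the two positions belonging to edge $e$, and zeros elsewhere. A *signing* is a matrix $S=A(x)$ with every $x_e=\pm1$.

The non-integers of an admissible half-integer matrix $X$ form a graph with even degrees. The balanced roundings of $X$ are exactly the matrices

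$$Y=X+\tfrac12S-\tfrac12\operatorname{diag}(S\mathbf 1), \tag{1}$$

where $S$ is a signing of this graph with row sums in $[-2,2]$.

If some row has $d$ half-integers, that row alone forces $\|Y-X\|\ge\frac12\sqrt d$. The worst case is about twice as large, by a standard argument with trees.

**Proposition 1** *For every even $d\ge2$ and every $\eta>0$, there is an admissible half-integer matrix $X$, with at most $d$ non-integers per row, whose balanced roundings all satisfy $\|Y-X\|\ge\sqrt{d-1}-\eta$.*

(Proof.) Take the complete $(d-1)$-ary tree of depth $h$. Its largest eigenvalue is $\mu=2\sqrt{d-1}\cos(\pi/(h+2))$. Take two copies of the tree and join each node of odd degree to its twin. Let $X$ be half the adjacency matrix of the resulting graph.

Any signing of a tree can be made all positive, or all negative, by changing the signs of coordinates. So there are unit vectors $y,y'$ supported on the first copy, with $|y_i|=|y_i'|$ for all $i$, such that $y^TSy=\mu$ and $y'^TSy'=-\mu$. The diagonal term of (1) contributes equally to the two quadratic forms. Hence $2\|Y-X\|\ge\mu$, and we take $h$ large. ∎

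Our main result, Theorem 3, shows that this bound is asymptotically attained.

## 2 Keeping a Balance

For now we aim only at the right order of magnitude. The results of this section also supply the last step of the sharper argument.

### 2.1 A brief review of matrix rounding

Without symmetry, network flows give a rounding in which every row and column sum is also rounded to its floor or ceiling [2]. Doerr *et al.* [10] give an unbiased version that controls initial segments of rows and columns as well. A lemma of Alon and Wei [1] gives balanced roundings of all admissible real matrices. Bansal's method [3] combines such degree guarantees with concentration for each fixed linear function. None of these results gives a spectral bound of order $\sqrt d$.

Spectral bounds have mostly been studied without row sum conditions. Bilu and Linial [8] found signings of norm $O(\sqrt{d\log^3d})$ and conjectured that $2\sqrt{d-1}$ is attainable for $d$-regular graphs. Marcus, Spielman and Srivastava [16] proved this for bipartite graphs. Orienting a general graph evenly and applying their result gives the bound $2\sqrt{2d}$. Mohanty, O'Donnell and Paredes [17] approach the constant 2 for graphs whose large neighborhoods contain at most one cycle.

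For real matrices, the theorem of Kyng, Luh and Song [13] gives a spectral error of the right order, but it lets the diagonal move by a comparable amount. Methods that preserve degrees exactly either lose factors that depend on the order of the matrix [9] or assign new real weights to the edges [12, 14]. We know of no earlier proof of the constant $2+o(1)$ for all graphs, even without row sum conditions.

Several ingredients of our method are borrowed:

- Dropping a constraint once few of its variables remain fractional is due to Beck and Fiala [7].
- Inverse matrices serve as barriers in Batson, Spielman and Srivastava [6], and Lau, Wang and Zhou [14] combine matrix potentials with linear constraints.
- Charging movement to the remaining variance appears in Bansal, Laddha and Vempala [4].
- The reserves of Section 3 are modeled on Lehner's formula [15] for norms of free operators.

### 2.2 Choosing a direction

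We need random directions that obey a few linear equations and otherwise have nearly uncorrelated coordinates. Directions with properties (a) and (b) below are used in [3]. We obtain them, together with (c), from the scaling argument of Barthe [5] and Forster [11].

**Lemma 1** *Let $0<\delta<1$ and $m\ge1$, and consider at most $\delta m$ homogeneous linear equations on $\Re^m$. There are a random solution $\xi$, taking finitely many values, and weights $w_p\ge0$, not all zero, with the following properties. For every index $p$ and every $c\in\Re^m$,*

*(a) $\mathrm E(c^T\xi)^2\le\sum_qw_qc_q^2$;*

*(b) $\mathrm E\,\xi_p^2\ge(1-\delta)w_p$;*

*(c) $\big|\mathrm E[\xi_p\,c^T\xi]-w_pc_p\big|\le\big(\delta w_p\sum_qw_qc_q^2\big)^{1/2}$.*

(Proof.) Let $a_p$ be the columns of the coefficient matrix. Choose a minimal nonempty set $J$ of columns whose rank $k$ is at most $\delta|J|$. Put $\xi_p=w_p=0$ outside $J$. If $k=0$, then $J$ is a single zero column, and we give it weight one and a random sign.

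Otherwise identify the span of $J$ with $\Re^k$, and let

$$\varphi(t)=\ln\det\Big(\sum_{p\in J}e^{t_p}a_pa_p^T\Big)-\frac k{|J|}\sum_{p\in J}t_p .$$

By the Cauchy–Binet formula, the first term is at least the largest $t$-weight of a basis, less a constant. The greedy algorithm for that basis then gives

$$\varphi(t)\ge\int\Big(\operatorname{rank}J_\tau-\frac k{|J|}|J_\tau|\Big)d\tau-\text{const},\qquad J_\tau=\{p\in J:t_p>\tau\}.$$

The integrand vanishes when $J_\tau$ is empty or equal to $J$. By minimality, it is otherwise bounded below by a positive constant. Also, $\varphi$ is unchanged when the same number is added to every $t_p$. So $\varphi$ attains its minimum.

At a minimizer put $w_p=e^{t_p}$ and $W=\operatorname{diag}(w)$. Let $P$ be the orthogonal projection onto the row space of the matrix with columns $\sqrt{w_p}\,a_p$, $p\in J$. The vanishing of the gradient says that $P_{pp}=k/|J|\le\delta$.

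Let $\xi=W^{1/2}(I-P)\zeta$, where $\zeta$ has independent uniform signs. This vector solves the equations, and $\mathrm E\,\xi\xi^T=W^{1/2}(I-P)W^{1/2}$. That gives (a) and (b). For (c), use $|(Pz)_p|\le\sqrt{P_{pp}}\,\|z\|$ with $z=W^{1/2}c$. ∎

The next lemma lets us ignore the part of a matrix that is no longer changing.

**Lemma 2** *Suppose that positive definite matrices $M_k$ converge to $M$ and have a common principal submatrix on an index set $J$. If the diagonal elements of $M_k^{-1}$ outside $J$ stay bounded, then $M$ is positive definite.*

(Proof.) Suppose $My=0$. The inequality $y_i^2\le(M_k^{-1})_{ii}\,y^TM_ky$ shows that $y$ vanishes outside $J$. The common submatrix is positive definite, so $y=0$. ∎

For a smooth function $f$ of $t$, we write $\dot f$ and $\ddot f$ for the coefficients of $t$ and $t^2$ in its expansion at zero. If $M(t)=M-tN+t^2R$ and $G(t)=M(t)^{-1}$, then

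$$\dot G=GNG,\qquad \ddot G=G(NGN-R)G. \tag{2}$$

We write $\|y\|_G^2=y^TGy$. Property (a), applied coordinate by coordinate to the vectors $G^{1/2}\nu_p$, gives

$$\mathrm E\Big\|\sum_p\xi_p\nu_p\Big\|_G^2\le\sum_pw_p\|\nu_p\|_G^2 \tag{3}$$

for any vectors $\nu_p$.

To maintain a finite list of smooth inequalities $f_i\le0$, we use the potential $\Phi=\sum_i\exp(Tf_i)$. If the inequalities start out strict, we fix $T>0$ so large that $\Phi\le1$. The inequalities then hold for as long as $\Phi\le1$.

We use the following *descent principle*. Suppose that, along a random curve, every $\dot f_i$ is zero and every $\mathrm E\ddot f_i$ is at most zero, with at least one negative. Then $\dot\Phi=0$ and $\mathrm E\ddot\Phi=T\sum_i\exp(Tf_i)\,\mathrm E\ddot f_i<0$. So for some outcome, $\Phi$ decreases for all small $t\neq0$ of either sign.

### 2.3 Rounding without symmetry

For a matrix $B$ with fractional parts $\{b_{ij}\}$, define the *variance* of a row or column to be the sum of $\{b_{ij}\}(1-\{b_{ij}\})$ along it.

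**Theorem 1** *Let $\sigma\ge1$, and let $B$ be a real rectangular matrix whose rows and columns have variance at most $\sigma^2$. Then $B$ is a convex combination of roundings $\hat B$ such that $\|\hat B-B\|\le100\sigma$ and every row and column sum of $\hat B$ is the floor or the ceiling of that of $B$.*

(Proof.) Form the bipartite graph with a node for each row and column and an edge for each non-integer. Let $x^0$ be the vector of fractional parts, and let $g=1/(20\sigma)$. For $x$ in the unit cube, define

$$p_v(x)=\sum_{e\ni v}x_e(1-x_e),\qquad M(x)=21\sigma I-A(x-x^0)-8g\operatorname{diag}(p(x)),\qquad G=M^{-1}.$$

All nodes start out *active*. An edge is *movable* if its value is fractional and both its ends are active. Whenever an active node has at most seven movable edges, it becomes inactive and *owns* those edges, which then stay fixed until the final step.

We keep $M$ positive definite, and we use $\Phi$ to keep $G_{vv}\le g$ at active nodes. At $x^0$ these inequalities are strict, because $M$ is diagonal with elements at least $20.6\sigma$.

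*One iteration.* Suppose that some node remains active. Let $\mathcal K$ be the set of points of the cube that

- agree with the current point off the movable edges;
- have the same sum as the current point at every node; and
- satisfy $M\succ0$ and $\Phi\le1$.

By Lemma 2, $\mathcal K$ is compact. We claim that at every extreme point $x$ of its convex hull, some movable edge has an integer value.

Suppose not, and consider $x+t\xi$ with $\xi$ supported on the movable edges. At each active node $v$, require $\sum_{e\ni v}\xi_e=0$ and $\dot G_{vv}=0$. There are at least four times as many movable edges as active nodes, so Lemma 1 applies with $\delta=\frac12$.

In (2) we have $R=8g\operatorname{diag}(\sum_{e\ni v}\xi_e^2)$ and $N=\sum_e\xi_eN_e$. For $e=uv$, the matrix $N_e$ is supported on rows and columns $u$ and $v$. Its off-diagonal elements are 1 and its diagonal elements are $8g(1-2x_e)$, so $\|N_e\|\le1.4$. Therefore

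$$\|N_ey\|_G^2\le(G_{uu}+G_{vv})\|N_ey\|^2\le3.92\,g\,(y_u^2+y_v^2).$$

By (3) and property (b),

$$\mathrm E(NGN-R)\preceq-0.08\,g\operatorname{diag}\Big(\sum_{e\ni v}w_e\Big).$$

So $\mathrm E\ddot G_{vv}\le0$ for all $v$, strictly at the ends of an edge of positive weight. The descent principle gives two distinct points $x\pm t\xi$ of $\mathcal K$. This contradiction proves the claim.

The current point is thus a convex combination of finitely many points of $\mathcal K$ with fewer fractional values, and we continue from each of them. Eventually $x^0$ is expressed as a convex combination of points $x$ at which no node is active.

At such a point $M\succ0$. The spectrum of $A(x-x^0)$ is symmetric about zero, so $\|A(x-x^0)\|<21\sigma$. The positivity of the diagonal of $M$ gives $p_v(x)<52.5\sigma^2$.

*The final step.* At each node consider three sums: over its fractional edges with $x_e\le\frac12$, over those with $x_e>\frac12$, and over both. Confine each sum between the floor and the ceiling of its value at $x$. These constraints come from two laminar families, one for the rows and one for the columns, so they are totally unimodular [18]. Hence $x$ is a convex combination of its roundings $\hat x$ that satisfy them. Each has the required row and column sums, and

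$$\sum_{e\ni v}|\hat x_e-x_e|\le2\sum_{e\ni v}\min(x_e,1-x_e)+2\le4p_v(x)+2\le212\sigma^2 .$$

Write $A(\hat x-x)=L+L^T$, placing each edge in the row of $L$ that belongs to its owner. The absolute row sums of $L$ are at most 7 and its absolute column sums are at most $212\sigma^2$. So $\|L\|\le\sqrt{1484}\,\sigma<39\sigma$, and the total error is less than $99\sigma$. ∎

### 2.4 Symmetric rounding

To pass to symmetric matrices, we direct each edge and record it on only one side of the diagonal. A careful choice of directions gives the best possible row sums.

**Lemma 3** *A graph of maximum degree at most $d$ has a signing of norm at most $400\max(1,\sqrt d/2)$ with the following row sums. At nodes of odd degree the sum is $\pm1$. At nodes of even degree it is $0$, except at one node in each component that has only even degrees and an odd number of edges. At that node the sum is $2$ or $-2$, as we please.*

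(Proof.) By Euler's theorem, each component is either a closed trail, or a union of edge-disjoint open trails in which every node of odd degree is an end exactly once. Along each trail, direct the edges alternately forward and backward.

Each passage through a node uses two incoming or two outgoing edges. At a node of odd degree, exactly one of the indegree and the outdegree is therefore odd. At other nodes both are even, except at the start of a closed trail of odd length, where both are odd.

Let $B$ have $\frac12$ in position $(u,v)$ for each edge directed from $u$ to $v$, and zeros elsewhere. Take $\hat B$ from Theorem 1, and put $S=2(\hat B-B)+2(\hat B-B)^T$. This signing has the stated norm, and it has the stated sums away from the exceptional nodes.

At an exceptional node the sum is $0$ or $\pm2$. It cannot be zero, since the row sums of that component add up to twice a sum of an odd number of signs. Negating the component changes the sign of this sum and does not change the norm. ∎

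**Theorem 2** *Let $\sigma\ge1$, and let $X$ be an admissible matrix whose rows have variance at most $\sigma^2$.*

*(a) $X$ is a convex combination of balanced roundings $Y$ with $\|Y-X\|\le200\sigma+1$.*

*(b) If $X$ is half-integer, some balanced rounding with this error lowers no diagonal element and changes as few diagonal elements as any balanced rounding of $X$.*

(Proof.) For (a), apply Theorem 1 to the part of $X$ above the diagonal. Reflect the result, and let the diagonal restore the row sums. The correction in row $i$ is an integer. It is also the sum of a row error and a column error, each less than one in absolute value, so it is $0$ or $\pm1$. The construction is affine, so it preserves convex combinations.

For (b), use Lemma 3 in (1), with the sum $-2$ at every exceptional node. We have just seen that every signing has a nonzero row sum in each component with an odd number of edges. ∎

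Any random rounding with mean $X$ has $\mathrm E\|Y-X\|^2$ at least as large as the variance of each row. So (a) has the right order for every matrix whose largest row variance is at least one.

## 3 Cutting It Fine

The proof of Theorem 1 loses a constant factor in three places. The coordinates of $\xi$ are correlated, the element $G_{uv}$ enters $\|N_ey\|_G^2$, and one node may be left with many fractional edges. We treat these losses in turn:

- We retire nodes at a large threshold, so that $\delta$ is small.
- We cancel the terms in $G_{uv}$ with one extra linear equation per active node and matrix.
- We keep moving an edge until *both* its ends have retired.

The third change means that we can no longer afford to control $G_{uu}$ at each end of every moving edge. Instead, each active node controls a weighted sum of these numbers over its neighbors.

### 3.1 The procedure

Consider a graph whose degrees $d_u$ are even and at most $d$. Fix $0<\varepsilon\le1/100$, and put

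$$K=\lceil12\varepsilon^{-6}\rceil,\qquad \delta=\varepsilon^5,\qquad g=d^{-1/2},\qquad \lambda=(2+8\varepsilon)\sqrt d,\qquad\theta=d^{1/6}.$$

Throughout this section, $d$ is sufficiently large in terms of $\varepsilon$ alone.

The values $x_e$ start at zero and satisfy $|x_e|\le1-\varepsilon^2$. In particular, $1-x_e^2\ge\varepsilon^2$. We use the following terms.

- A node is *light* if $d_u<d^{2/3}$, and *heavy* otherwise. We put $\omega_e=2$ if $e$ has a light end, and $\omega_e=1$ otherwise.
- An edge is *free* if $|x_e|<1-\varepsilon^2$.
- A node is *active* if it is heavy and has more than $K$ free edges.
- An edge is *movable* if it is free and has an active end.
- For an inactive node $u$, $F_u$ is the set of its edges that were free when it became inactive, and $s_u=\sum_{e\in F_u}x_e^2$. Light nodes are inactive from the start.

Thus $|F_u|\le K$ for heavy $u$, and $|F_u|\le d^{2/3}$ in all cases.

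Each active node $v$ carries two *reserves*, $r_v^+$ and $r_v^-$. We define $M^\pm=\operatorname{diag}(m^\pm)\mp A(x)$ and $G^\pm=(M^\pm)^{-1}$, where

$$m_v^\pm=\lambda-r_v^\pm\quad(v\text{ active}),\qquad m_u^\pm=\lambda+8gs_u\quad(u\text{ inactive}).$$

Let $\rho_u=\sum_{e\ni u}x_e$ be the row sum at $u$. At the end, each heavy node will spread its row sum evenly over its edges. To follow what a node $j$ will receive, define

$$z_j=\sum_{u\sim j,\ u\text{ heavy}}\frac{\rho_u}{d_u},\qquad \tau_j=\sum_{u\sim j,\ u\text{ heavy and inactive}}\frac{s_u}{d_u^2}.$$

We keep both matrices $M^\pm$ positive definite and maintain five inequalities at each active node $v$:

$$G^\pm_{vv}\le g, \tag{4}$$

$$(1+6\varepsilon)\sum_{e=uv}\omega_e(1-x_e^2)\,G^\pm_{uu}\le r_v^\pm, \tag{5}$$

$$\sum_{j:\ \operatorname{dist}(j,v)\le2}\big(\exp(\theta z_j)+\exp(-\theta z_j)\big)\exp(-\theta^2\tau_j)\le3d^2. \tag{6}$$

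Let $\Phi$ be the potential of Section 2.2 for these inequalities.

We start with $x=0$ and $r_v^\pm=(1+7\varepsilon)\sqrt d$. Then $G^\pm_{uu}<g$ at heavy nodes and $G^\pm_{uu}<g/2$ at light nodes. The left side of (6) is at most $2(d^2+1)$. So all the inequalities are strict, and we can arrange that $\Phi\le1$.

```
While some node is active do:
    Fix the present sets of active nodes and movable edges.
    Minimize Φ over the reserves and the values of the movable edges,
    subject to:
        |x_e| ≤ 1 − ε² for every edge;
        ρ_u = 0 at every active node, and at every light node
            that has two or more movable edges;
        M⁺ and M⁻ are positive definite, and Φ ≤ 1.
    Make inactive each active node that now has at most K free edges.
```

Algorithm 1: *Partial Signing*

### 3.2 Completing an iteration

We verify the procedure in two parts. First we show that an iteration always makes progress. Then we collect the properties of the final point.

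**Proposition 2** *Suppose that the state at the start of an iteration satisfies the constraints of its minimization. Then the minimum is attained, and at every minimizer some movable edge has $|x_e|=1-\varepsilon^2$.*

(Proof.) On the feasible set, (5) and positive definiteness give $0\le r_v^\pm\le\lambda$. So for each active $v$,

$$\sum_{u\sim v}G_{uu}^\pm\le\lambda\varepsilon^{-2}\le3\varepsilon^{-2}\sqrt d. \tag{7}$$

The principal submatrix of $M^\pm$ on the nodes that are neither active nor adjacent to an active node does not vary. By (4), (7) and Lemma 2, the feasible set is compact.

Suppose that all the movable edges are still free at a minimizer. We construct a feasible curve along which $\Phi$ decreases.

*The direction.* Call a node *calm* if $gG^\pm_{uu}\le\varepsilon^4$ for both signs. Active nodes are calm by (4). By (7), an active node has at most $6\varepsilon^{-6}\le K/2$ neighbors that are not calm. If there are $a$ active nodes, then at least $Ka/4$ movable edges have two calm ends.

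We group these edges into *moves*. At a calm light node with two or more movable edges, we pair those edges, leaving at most one unused. Every other movable edge with two calm ends is a move by itself. This gives at least $Ka/12$ moves.

A vector $\xi$ indexed by moves defines a direction $\Delta$ on the edges. For a move $p=\{e\}$ we put $\Delta_e=\xi_p$. For a move $p=\{e,e'\}$ we put $\Delta_e=\xi_p$ and $\Delta_{e'}=-\xi_p$. Elsewhere $\Delta$ is zero.

The curve has $x(t)=x+t\Delta$, and the reserves will change only at second order. Assign each edge of a move to one of its active ends. At each active node $v$ we impose eight homogeneous linear equations on $\xi$:

- five say that the left sides of (4)–(6) have derivative zero;
- one says that $\dot\rho_v=0$; and
- the last two are

$$\sum_{e=uv\text{ assigned to }v}G^\pm_{uv}\Delta_e=0. \tag{8}$$

Since $8a\le\delta Ka/12$, Lemma 1 supplies a random $\xi$ and weights $w_p$. Write $w_e=w_p$ for $e\in p$, and $w_e=0$ for edges in no move.

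We now fix one of the two signs and drop it from the notation. Define a diagonal matrix $Q$ by

$$Q_{vv}=\sum_{e=uv}\omega_ew_eG_{uu}\quad(v\text{ active}),\qquad Q_{uu}=4g\sum_{e\ni u}w_e\quad(u\text{ inactive}),$$

and let $r_v(t)=r_v-(1+2\varepsilon)Q_{vv}t^2$. Then $M(t)=M-tN+t^2R$, where $R$ is diagonal. At active nodes $R_{vv}=(1+2\varepsilon)Q_{vv}$, and at inactive nodes $R_{uu}=8g\sum_{e\ni u}\Delta_e^2$. By property (b) of Lemma 1,

$$\mathrm ER\succeq(1+2\varepsilon)Q. \tag{9}$$

*Inequality (4).* For a vector $y$ and an edge $e=uv$ assigned to $v$, put

$$\nu_e(y)=\pm\Big[y_u\mathbf 1_v+y_v\Big(\mathbf 1_u-\frac{G_{uv}}{G_{vv}}\mathbf 1_v\Big)\Big]-16gx_ey_u\mathbf 1_u .$$

Here $\mathbf 1_u$ is a coordinate vector, the sign is the one we have fixed, and the last term is omitted if $u$ is active. The terms containing $G_{uv}$ cancel in the following sum because of (8):

$$Ny=\sum_e\Delta_e\nu_e(y)=\sum_p\xi_p\nu_p(y).$$

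In the last expression, $\nu_p$ is $\nu_e$ for a single edge and $\nu_e-\nu_{e'}$ for a pair.

The two terms in the square bracket are orthogonal with respect to $G$. So for active $u$,

$$\|\nu_e(y)\|_G^2\le y_u^2G_{vv}+y_v^2G_{uu}. \tag{10}$$

For inactive $u$, the extra term has squared norm at most $256\varepsilon^4gy_u^2$, because $u$ is calm. We use $(\alpha+\beta)^2\le(1+\varepsilon)(\alpha^2+\beta^2/\varepsilon)$ and $G_{vv}\le g$ to obtain

$$\|\nu_e(y)\|_G^2\le(1+\varepsilon)\big(2gy_u^2+y_v^2G_{uu}\big). \tag{11}$$

Both edges of a pair have $\omega_e=2$, so $\|\nu_p\|_G^2\le\sum_{e\in p}\omega_e\|\nu_e\|_G^2$ for every move. Summing gives

$$\sum_pw_p\|\nu_p(y)\|_G^2\le(1+\varepsilon)\,y^TQy. \tag{12}$$

By (3), (9) and (12), we have $\mathrm E(NGN-R)\preceq-\varepsilon Q$. Put $h_u=(GQG)_{uu}\ge0$. Then (2) gives, for every node $u$,

$$\mathrm E\ddot G_{uu}\le-\varepsilon h_u. \tag{13}$$

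If $v$ is an active end of an edge of positive weight, then $h_v\ge G_{vv}^2Q_{vv}>0$. So the expected second-order term is negative for at least one of the inequalities (4).

*Inequality (5).* Let $v$ be active and let $e=uv$. The coefficient of $t^2$ in $(1-x_e(t)^2)G_{uu}(t)$ is

$$\kappa_e=-\Delta_e^2G_{uu}-2x_e\Delta_e\dot G_{uu}+(1-x_e^2)\ddot G_{uu}.$$

We claim that

$$\mathrm E\kappa_e\le-(1-3\varepsilon)w_eG_{uu}. \tag{14}$$

If $e$ is in no move, this follows from (13). Suppose that $e$ belongs to the move $p$. With $y=G\mathbf 1_u$, we have $\dot G_{uu}=\sum_qc_q\xi_q$, where $c_q=\mathbf 1_u^TG\nu_q(y)$. The Cauchy–Schwarz inequality gives $c_q^2\le G_{uu}\|\nu_q(y)\|_G^2$. So (12) yields

$$\sum_qw_qc_q^2\le2G_{uu}h_u .$$

The particular coefficient $c_p$ is small. Each edge $f$ of $p$ joins $u$ to an active node $v'$, because the common end of a pair is light. Moreover $y_u=G_{uu}$ and $y_{v'}^2\le gG_{uu}$. So (10) or (11) gives $\|\nu_f(y)\|_G^2\le4gG_{uu}^2$. Since $p$ has at most two edges and $u$ is calm,

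$$|c_p|\le4G_{uu}\sqrt{gG_{uu}}\le4\varepsilon^2G_{uu}.$$

Property (c) of Lemma 1 and the inequality between arithmetic and geometric means now give

$$2\big|\mathrm E[\Delta_e\dot G_{uu}]\big|\le8\varepsilon^2w_eG_{uu}+2\sqrt{2\delta w_eG_{uu}h_u}\le2\varepsilon w_eG_{uu}+2\varepsilon^4h_u .$$

Combining this with property (b) and (13), we find

$$\mathrm E\kappa_e\le-(1-\delta-2\varepsilon)w_eG_{uu}+(2\varepsilon^4-\varepsilon^3)h_u,$$

which proves (14). The left side of (5) minus its right side therefore has expected second-order term at most

$$\big[(1+2\varepsilon)-(1+6\varepsilon)(1-3\varepsilon)\big]Q_{vv}\le0 .$$

*Inequality (6).* Fix a node $j$. Row sums at active nodes stay zero. So $z_j$ and $\tau_j$ change only through edges $e$ with a heavy inactive end $u\sim j$. Such an edge, if it moves, has an active other end and is a move by itself. Put $\alpha_e=1/d_u$, and note that $\theta\alpha_e\le d^{-1/2}\le0.1$.

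The exponent $\psi=\pm\theta z_j-\theta^2\tau_j$ has

$$\dot\psi=\sum_e\theta\alpha_e(\pm1-2\theta\alpha_ex_e)\Delta_e,\qquad\ddot\psi=-\sum_e\theta^2\alpha_e^2\Delta_e^2 .$$

The coefficient of $t^2$ in $\exp\psi$ is $(\frac12\dot\psi^2+\ddot\psi)\exp\psi$. By properties (a) and (b),

$$\mathrm E\big(\tfrac12\dot\psi^2+\ddot\psi\big)\le\big(0.72-(1-\delta)\big)\sum_e\theta^2\alpha_e^2w_e\le0 .$$

The descent principle now applies to $\Phi$. The curve preserves the required row sums. For small $t$ it also preserves the bounds on $x$ and positive definiteness. This contradicts minimality. ∎

**Proposition 3** *Algorithm 1 terminates. At its final point:*

*(a) $\|A(x)\|\le\lambda+8d^{1/6}$;*

*(b) every node has at most $d^{2/3}$ free edges;*

*(c) $|\rho_u|\le2K$ at heavy nodes, and $|\rho_u|\le2-2\varepsilon^2$ at light nodes;*

*(d) $|z_j|\le2\varepsilon^2$ at every node.*

(Proof.) When a node becomes inactive, its diagonal elements in $M^\pm$ do not decrease. Both matrices therefore stay positive definite, and no diagonal element of their inverses increases. The numbers $z_j$ are unchanged, the numbers $\tau_j$ do not decrease, and five terms leave $\Phi$. So $\Phi\le1$ persists.

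The set of movable edges only shrinks, so no new row sum condition ever appears. Thus Proposition 2 applies to every iteration. Each iteration reduces the number of free edges, so the procedure terminates.

At the end, $M^+$ and $M^-$ are positive definite, with diagonal elements at most $\lambda+8gd^{2/3}$. This gives (a). No node is active, which gives (b).

A heavy node has row sum zero until it becomes inactive, and afterward at most $K$ of its edges change. A light node has row sum zero until it has at most one movable edge, and afterward only that edge changes. This gives (c).

Finally, $z_j$ starts at zero and can change in an iteration only if $j$ is within distance two of a node that is active in that iteration. Inequality (6) then holds at the minimizer, so $\theta|z_j|\le\ln(3d^2)+\theta^2\tau_j$. Since $\tau_j\le d\cdot Kd^{-4/3}$, we have $\theta^2\tau_j\le K$. Hence

$$|z_j|\le d^{-1/6}\big(K+\ln(3d^2)\big)\le2\varepsilon^2 .$$

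This gives (d). ∎

### 3.3 Finishing the rounding

Almost every value is now close to $\pm1$. So little variance remains that the large constants of Section 2 do no harm.

**Theorem 3** *For every $\eta>0$ there is a number $d_0$ with the following property. If $d\ge d_0$ and $X$ is an admissible half-integer matrix with at most $d$ non-integers in each row, then $X$ has a balanced rounding $Y$ with*

$$\|Y-X\|\le(1+\eta)\sqrt d .$$

(Proof.) Apply Algorithm 1 to the graph of the non-integers. We turn its output into a signing in three steps.

First we repair the row sums. Put $\ell_u=\rho_u/d_u$ at heavy nodes and $\ell_u=0$ at light nodes. For $e=uv$, let

$$x'_e=x_e-\ell_u-\ell_v .$$

Each value moves by at most $4Kd^{-2/3}\le\varepsilon^2$. So $|x'_e|\le1$ and $\|A(x'-x)\|\le4Kd^{1/3}$. The new row sum at $j$ is $-z_j$ if $j$ is heavy and $\rho_j-z_j$ if $j$ is light. By Proposition 3, it lies in $[-2,2]$.

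Second, let $B$ be the symmetric matrix with $(1+x'_e)/2$ on the edges and zeros elsewhere. An edge that is not free has $|x'_e|\ge1-2\varepsilon^2$. So each row of $B$ has variance at most $\varepsilon^2d+d^{2/3}\le4\varepsilon^2d$. Theorem 1 gives a rounding $\hat B$, not necessarily symmetric, with $\|\hat B-B\|\le200\varepsilon\sqrt d$. For $e=uv$, put

$$x''_e=\hat b_{uv}+\hat b_{vu}-1\in\{-1,0,1\}.$$

Then $\|A(x''-x')\|\le400\varepsilon\sqrt d$.

Row $j$ and column $j$ of $B$ have sums between the integers $d_j/2-1$ and $d_j/2+1$. The same holds for $\hat B$, so the row sums of $A(x'')$ lie in $[-2,2]$.

Third, we sign the edges with $x''_e=0$. For each such edge, one of its two elements in $\hat B-B$ has absolute value at least $\frac12$. Every row and column of $\hat B-B$ has length at most $200\varepsilon\sqrt d$. So these edges form a graph of maximum degree at most $8(200\varepsilon)^2d$. Lemma 3 signs that graph with norm $O(\varepsilon\sqrt d)$, where the constant is absolute.

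If a node meets an odd number of these edges, its row sum in $A(x'')$ is odd, because $d_j$ is even. That sum is therefore $\pm1$, and adding $\pm1$ keeps it in $[-2,2]$. At an exceptional node we choose whichever of $\pm2$ keeps the sum in that interval. The other sums do not change.

We have obtained a signing $S$ with row sums in $[-2,2]$ and

$$\|S\|\le(2+O(\varepsilon))\sqrt d+8d^{1/6}+4Kd^{1/3}. \tag{15}$$

The balanced rounding (1) has $\|Y-X\|\le\frac12\|S\|+1$. It remains to choose $\varepsilon$ small in terms of $\eta$, and then $d_0$ large. ∎

This accuracy costs nothing in the objective used in [19]. There $X$ is the average of an integer network solution $Z$ and its transpose. The objective is $F(Z)=\sum_{i<j}[f_{ij}(z_{ij})+f_{ij}(z_{ji})]$, with convex $f_{ij}$. If $Y$ is a balanced rounding of $X$, then so is $2X-Y$, and it has the same spectral error. Convexity gives $F(Y)+F(2X-Y)\le2F(Z)$. So one of the two is at least as good as the network solution.

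### 3.4 Signings revisited

The restriction to even degrees is easily removed.

**Corollary 1** *For every $\eta>0$ and all sufficiently large $d$, every graph of maximum degree at most $d$ has a signing of norm at most $(2+\eta)\sqrt d$ whose row sums lie in $[-3,3]$.*

(Proof.) Take two copies of the graph and join each node of odd degree to its twin. The degrees are now even and at most $d+1$. Apply (15) with a small enough $\varepsilon$, and restrict the signing to one copy. The restriction does not increase the norm, and it changes each row sum by at most one. ∎

This is the conjecture of Bilu and Linial up to a factor $1+o(1)$. We do not prove their exact bound $2\sqrt{d-1}$.

## 4 Conclusions

A symmetric rounding can keep its row sums, move its diagonal by at most one, and still have a spectral error that does not grow with the order of the matrix. Table 1 compares the guarantees. In it, $d$ bounds the number of non-integers in a row, and $\sigma^2\ge1$ bounds the row variances.

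| Admissible input | Diagonal changes | Spectral error |
|---|---|---|
| half-integer ([19], Theorem 6) | within one | may be $d/2$ |
| half-integer (Theorem 3) | within one | $(1+o(1))\sqrt d$; best possible constant |
| half-integer (Theorem 2(b)) | $0$ or $+1$; fewest possible | $200\sigma+1$ |
| real (Theorem 2(a)) | within one; unbiased | $200\sigma+1$ |

Table 1: Guarantees for balanced roundings.

Theorem 3 may lower a diagonal element, which the procedure of [19] never does. If zero diagonal elements must stay nonnegative, Theorem 2(b) is the result to use. We do not know whether the sharp constant extends to all real matrices. Finally, our proofs find their intermediate points by compactness, and we claim no running time. An efficient implementation is the natural next step for the forecasting application.
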